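\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\df}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{An elementary proof of root $n$ asymptotic normality for regression with omitted longitudinal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In longitudinal regression, the bias from omitting an uncorrelated covariate can be removed by smoothing out a time trend. Sun, Cao, Chen and Fine state that two such estimators, one local linear and one local constant, are asymptotically normal at the parametric rate whenever $h\to0$ and $nh\to\infty$. We show that this statement needs a bias condition, and we give one elementary proof of the corrected statement for both estimators. The proof rests on a deterministic inequality for the smoother, valid for every configuration of observation times. It uses no empirical processes, no limit theory for kernel averages, and no smoothness or positivity of the observation intensity. For the local constant estimator, and for the local linear estimator with bounded variances and numbers of visits, the same argument gives a necessary and sufficient condition for the stated limit under mild kernel and moment assumptions.
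\end{abstract}

\section{Introduction}

In linear models, a nuisance regressor is removed by an orthogonal projection. The cost of doing so is easy to control, because a projection does not increase length and its squared Frobenius norm is its rank. With longitudinal data, the nuisance is often an unknown function of time, which is removed by a kernel smoother. Does a kernel smoother have the same two properties, up to constants? If so, are they enough for inference on the remaining coefficients?

These questions arise when some covariates are recorded with the response and others at different times. \cite{cao15} handled mismatched times by kernel weighting, at a non-parametric rate. \cite{sun23} proposed to omit the mismatched covariates in a first step, and to estimate the other coefficients by a partial linear model or by centering. Their main result, stated in their Theorems 2 and 3, is that both estimators are root $n$ consistent with a common normal limit. We refer throughout to the arXiv version of that paper.

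That result cannot be proved exactly as stated. Its proofs replace the estimated mean functions by the true ones with an error $o_p(1)$, where $o_p(n^{-1/2})$ is required, and Proposition~\ref{prop} below gives a Gaussian model which meets all the hypotheses and violates the conclusion.

In this paper, we prove the result with the missing conditions supplied. The estimators, the rate and the limiting variance are unchanged. We compare the kernel smoother with ordinary least squares on short intervals. This shows in one line that the smoother behaves like a projection of rank $O(1/h)$, wherever the observation times fall. The rest is a computation of conditional means and variances, followed by the classical central limit theorem. One argument covers both estimators, and the kernel convergence rates, convexity lemma and Donsker classes used by \cite{sun23} are not needed.

For partial linear models, estimators of this form go back to \cite{robinson88}, who controlled the random denominators by trimming, and \cite{speckman88}, who worked from conditions on the smoother matrix. \cite{fan04} treated longitudinal data. The closest argument to ours is the analysis of series estimators by \cite{donald94} and \cite{cattaneo18}, where the smoother is an exact projection. We borrow their split into bias, linear and quadratic terms. Covering by short intervals and approximation by smooth functions come from the theory of universal consistency \citep{stone77,devroye80,spiegelman80}, and the leverage inequality we use is classical. Our contribution is to combine these devices in Lemma~\ref{lem}. The usual bounds for local polynomial weights \citep[Section 1.6]{tsybakov09} require a well-conditioned local design, and this requirement is what the lemma removes.

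Section 2 describes the estimators and states the results. Section 3 discusses their scope. The proofs are in the Appendix.

\section{Estimation and inference with omitted longitudinal covariates}

\subsection{The partial linear model and centering approaches}

The model is
\[
Y(t)=\alpha_0+X(t)^\top\beta_0+Z(t)^\top\gamma_0+\epsilon(t),\qquad t\in[0,1],
\]
where $X(t)\in\mathbb R^p$ is recorded with $Y(t)$ and $Z(t)$ is omitted. The processes are jointly measurable and have finite variances. There are $n$ independent and identically distributed subjects. Subject $i$ is seen at $M_i$ times, with counting process $N_i$. Put
\begin{align*}
\mu(t)&=EX(t), & V(t)&=X(t)-\mu(t),\\
g(t)&=\alpha_0+\{EZ(t)\}^\top\gamma_0, & e(t)&=\{Z(t)-EZ(t)\}^\top\gamma_0+\epsilon(t).
\end{align*}
List the $m=\sum_iM_i$ observation times as $T_1,\ldots,T_m$. A function or process written without its argument denotes its $m$ observed values, stacked in rows. Thus
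\[
X=\mu+V,\qquad Y-X\beta_0=g+e.
\]
Indices $a,b$ refer to single observations, and $i,j$ to the blocks belonging to subjects. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

For a kernel $K$ and bandwidth $h$, let $z_{ab}=(T_b-T_a)/h$ and $K_{ab}=K(z_{ab})$. Fix a degree $d\in\{0,1\}$. The smoother $S$ is defined by $(Sx)_a=\pi(T_a)$, where $\pi$ minimizes
\begin{equation}\label{wls}
\sum_{b=1}^mK_{ab}\{x_b-\pi(T_b)\}^2
\end{equation}
over polynomials of degree at most $d$. If $K(0)>0$, the value $\pi(T_a)$ is unique and linear in $x$, even when $\pi$ is not unique. With $R=I-S$, define
\[
\hat\beta=(X^\top R^\top RX)^{-1}X^\top R^\top RY,
\]
and set $\hat\beta=0$ if the inverse does not exist. In the terminology of \cite{sun23}, $d=1$ gives the partial linear model estimator and $d=0$ gives the centering estimator.

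Their conditions, with their numbering, are the following.
\begin{itemize}
\item[(C2)] $\operatorname{Cov}\{X(t),Z(t)\}=0$ for each $t$.
\item[(C3)] $N$ is independent of the processes $(X,Z,\epsilon)$, and $E\{\mathrm dN(t)\}=\lambda(t)\df t$. For each $t$, $\epsilon(t)$ has mean zero and is uncorrelated with $X(t)$ and $Z(t)$.
\item[(C4)] $A=\int E\{V(t)V(t)^\top\}\lambda(t)\df t$ is positive definite.
\item[(C5)] $K$ is a symmetric, square integrable density with finite variance.
\item[(C6)] $h\to0$ and $nh\to\infty$.
\item[(C7)] $EX(t)$ and $EY(t)$ are continuous.
\end{itemize}
In (C3) we have spelled out the non-informative sampling used in their proofs; their wording mentions only $X(t)$ and $Z(t)$ at each $t$. Let
\[
\phi_i=\int V_i(t)e_i(t)\df N_i(t),\qquad \Sigma=E(\phi_1\phi_1^\top).
\]
They assert, under (C2)--(C6) for $d=1$ and (C2)--(C7) for $d=0$, that
\begin{equation}\label{clt}
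\sqrt n(\hat\beta-\beta_0)\stackrel{d}{\to}N(0,A^{-1}\Sigma A^{-1}).
\end{equation}

\subsection{Asymptotic normality}

Conditions (C2)--(C7) do not ensure that the smoother is defined, since $K$ may vanish near zero, or that $\Sigma$ is finite. We therefore use two regularity conditions. Write
\begin{gather*}
\kappa_s=\sum_{k\in\mathbb Z}\ \sup_{k\le z\le k+1}(1+|z|^{2s})K(z),\\
w=\int\{1+E|V(t)|^2+Ee(t)^2\}\df N(t),\qquad
v=\int|V(t)|^2\df N(t)\int e(t)^2\df N(t).
\end{gather*}
\begin{itemize}
\item[(R1)] $K\ge k_0$ on $[-r,r]$ for some $k_0,r>0$, and $\kappa_1<\infty$.
\item[(R2)] $Ew^2$, $Ev$ and $\int\{|\mu(t)|^2+g(t)^2\}\lambda(t)\df t$ are finite.
\end{itemize}
Every bounded unimodal kernel in (C5) satisfies (R1), by comparison of the sum with an integral. This includes the Epanechnikov, uniform and Gaussian kernels. Condition (R2) holds, for example, if $EM_1^2<\infty$ and the processes have bounded fourth moments. Bounded second moments are enough when $V$ and $e$ are independent.

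The substantive addition concerns bias. Call a function $s$-smooth if it is H\"older continuous of order $s$, for $0<s\le1$, or if its derivative is H\"older continuous of order $s-1$, for $1<s\le2$. Let $c(t,u)=E\{V(t)e(u)\}$. Conditions (C2) and (C3) give $c(t,t)=0$, but they allow $c(t,u)\ne0$ for $t\ne u$.
\begin{itemize}
\item[(B1)] $\mu$ and $g$ are $s$-smooth for some $0<s\le d+1$ with $\kappa_s<\infty$ and $nh^{4s}\to0$.
\item[(B2)] $\displaystyle E\iint\frac{|c(t,u)|^2}{1+(t-u)^2/h^2}\df N(t)\df N(u)=o(h)$.
\end{itemize}
The requirement $\kappa_s<\infty$ follows from (R1) if $s\le1$ or $K$ has compact support. Condition (B2) holds if $|c(t,u)|\le C|t-u|^\theta$ for some $\theta\in(1/2,1]$, because the integrand is then $O(h^{2\theta})$. It also holds if $c$ is continuous and pairs of distinct visits have a bounded intensity, by the substitution $u=t+hz$ and dominated convergence. The simulation models in Section 4.1 of \cite{sun23} have $c\equiv0$ and $h\le n^{-0.6}$, and satisfy (B1) with $s=1/2$.

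\begin{theorem}\label{main}
Let $d\in\{0,1\}$. Under (C2)--(C6), (R1), (R2), (B1) and (B2),
\[
\sqrt n(\hat\beta-\beta_0)=A^{-1}n^{-1/2}\sum_{i=1}^n\phi_i+o_p(1),
\]
and \eqref{clt} holds.
\end{theorem}

The only lower bound on the bandwidth is $nh\to\infty$, and $\lambda$ may be any integrable intensity.

\subsection{A necessary and sufficient condition}

Let $E_N$ denote expectation given $N_1,N_2,\ldots$. Put $Q=R^\top R-I$, and write $a\sim b$ when observations $a$ and $b$ belong to the same subject. The conditional bias of the normalized estimating function is
\begin{equation}\label{bias}
\begin{split}
\delta_n&=n^{-1/2}E_N\{X^\top R^\top R(Y-X\beta_0)\}\\
&=n^{-1/2}\Big\{(R\mu)^\top Rg+\sum_{a\sim b}Q_{ab}\,c(T_a,T_b)\Big\}.
\end{split}
\end{equation}
The next result dispenses with (B1) and (B2).

\begin{theorem}\label{iff}
Assume (C2)--(C6), (R1) and (R2). Suppose that $w$ is bounded, or that $d=0$ and (C7) holds. Then \eqref{clt} holds if and only if $\delta_n\to0$ in probability.
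\end{theorem}

For instance, if $X$ consists of baseline covariates, then $R\mu=0$ and $c\equiv0$, so that $\delta_n=0$ for every bandwidth. In general, (C2)--(C7) do not force $\delta_n$ to vanish.

\begin{proposition}\label{prop}
Let each subject have one observation time, uniform on $[0,1]$. Let $X(t)=t^2+\xi_1$, $Z(t)=t^2+\xi_2$ and $\epsilon(t)=\xi_3$, where $\xi_1,\xi_2,\xi_3$ are standard normal and independent of each other and of the time. Take $\alpha_0=0$, $\gamma_0=1$, $K(z)=\frac34(1-z^2)_+$ and $h=n^{-\theta}$ with $0<\theta\le1/8$. Then (C2)--(C7), (R1), (R2) and (B2) hold, but \eqref{clt} fails for both $d=0$ and $d=1$.
\end{proposition}

In particular, the condition $nh^8\to0$ that (B1) imposes for $d=1$ and $s=2$ cannot be relaxed to $nh^8=O(1)$.

\section{Concluding remarks}

We have obtained the limit \eqref{clt} for both estimators from one bound on the smoother. Our hypotheses go beyond those of \cite{sun23} in two ways. The first is a restriction on the bias, which is unavoidable by Proposition~\ref{prop} and is exact in Theorem~\ref{iff}. The second consists of (R1), (R2) and the explicit form of (C3), which we do not claim to be the weakest possible. For $d=1$ with unbounded $w$, we give sufficient conditions only.

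The second step of their two-step method regresses $Y(t)-X(t)^\top\hat\beta$ on the asynchronous covariate, with some bandwidth $h_2\to0$. The resulting estimator is affine in $\hat\beta$. If its slope is $O_p(1)$, then \eqref{clt} shows that replacing $\hat\beta$ by $\beta_0$ changes it by $O_p(n^{-1/2})$, which is negligible on the scale $(nh_2)^{-1/2}$. What remains is the problem studied by \cite{cao15}, whose limit theory we do not revisit.

\appendix
\section{Proofs of main results}

Throughout, $h\le1$, and $C$ denotes a constant that does not depend on $n$, $h$ or the observation times.

\subsection{A deterministic bound for the smoother}

\begin{lemma}\label{lem}
Under (R1), the following hold for all $T_1,\ldots,T_m\in[0,1]$.
\begin{itemize}
\item[(a)] For $G=S$ and $G=Q$, we have $\|G\|\le C$ and $\sum_{a,b}(1+z_{ab}^2)G_{ab}^2\le C/h$.
\item[(b)] If $f$ is $s$-smooth, $s\le d+1$ and $\kappa_s<\infty$, then $|Rf|^2\le C_f\,mh^{2s}$.
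\end{itemize}
\end{lemma}

\begin{proof}
Cut the line into cells of length $rh$, and let $J(a)$ be the set of observations in the cell of $T_a$. Let $H$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that agree on each cell with a polynomial of degree at most $d$. It has one diagonal block per cell, of rank at most two. Hence the leverages $H_{aa}$ sum to at most $2$ in each cell, and $\tr H\le C/h$.

Let $\pi$ minimize \eqref{wls}. Then $\pi(T_a)=\sum_{b\in J(a)}H_{ab}\pi(T_b)$ and $\sum_bH_{ab}^2=H_{aa}$, so
\begin{equation}\label{key}
(Sx)_a^2\le H_{aa}\sum_{b\in J(a)}\pi(T_b)^2
\le\frac{H_{aa}}{k_0}\sum_bK_{ab}\pi(T_b)^2
\le\frac{H_{aa}}{k_0}\sum_bK_{ab}x_b^2.
\end{equation}
The three steps use the Cauchy--Schwarz inequality, the bound $K_{ab}\ge k_0$ on $J(a)$, and the fact that weighted least squares does not increase the weighted norm. Moreover, for fixed $b$ and $k$, the times $T_a$ with $z_{ab}\in[k,k+1]$ lie in at most $2+1/r$ cells. Therefore
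\begin{equation}\label{col}
\sum_aH_{aa}(1+|z_{ab}|^{2s})K_{ab}\le C\kappa_s\qquad\text{for every }b.
\end{equation}

(a) Summing \eqref{key} over $a$ and using \eqref{col} gives $\|S\|\le C$. Next fix $a$ and take $x_b=(1+z_{ab}^2)S_{ab}$, so that $(Sx)_a=\sum_b(1+z_{ab}^2)S_{ab}^2$. Since $(1+z^2)K(z)\le\kappa_1$, \eqref{key} gives $(Sx)_a^2\le CH_{aa}(Sx)_a$. Hence $\sum_b(1+z_{ab}^2)S_{ab}^2\le CH_{aa}$, and summing over $a$ proves the claim for $S$.

For $Q=S^\top S-S-S^\top$, it follows that $\|Q\|\le C$ and $\|Q\|_F\le C\|S\|_F$. Write $G'$ for the matrix with entries $z_{ab}G_{ab}$. As $z_{ab}=z_{ak}+z_{kb}$ for every $k$, we have $(S^\top S)'=(S^\top)'S+S^\top S'$. Also $(S^\top)'=-(S')^\top$. Thus $\|Q'\|_F\le C\|S'\|_F$, which proves the claim for $Q$.

(b) Fix $a$. Let $P$ be the Taylor polynomial of $f$ at $T_a$, of degree $0$ if $s\le1$ and degree $1$ otherwise. Put $x_b=f(T_b)-P(T_b)$, so that $|x_b|\le C_fh^s|z_{ab}|^s$. Since $S$ reproduces $P$, we have $(Rf)_a=-(Sx)_a$. Apply \eqref{key}, sum over $a$ and use \eqref{col}.
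\end{proof}

We use part (a) mainly in the following form. Let $G$ be $S$ or $Q$, and let $G_i$ consist of the columns of $G$ belonging to subject $i$. If $\eta_1,\eta_2,\ldots$ are non-negative with a common integrable distribution, then under (C6),
\begin{equation}\label{ui}
E\sum_{i=1}^n\|G_i\|^2\eta_i=o(n).
\end{equation}
Indeed, for any $L>0$ the sum is at most $L\|G\|_F^2+\|G\|^2\sum_i\eta_i1(\eta_i>L)$. Its mean, divided by $n$, is at most $CL/(nh)+CE\{\eta_11(\eta_1>L)\}$. Let $n\to\infty$ and then $L\to\infty$.

\subsection{Proof of Theorem \ref{main}}

Let $D=(RX)^\top RX$. When $D$ is invertible, $\hat\beta-\beta_0=D^{-1}U$, where
\begin{gather*}
U=(\mu+V)^\top R^\top R(g+e)=V^\top e+(R\mu)^\top Rg+V^\top Qe+\ell,\\
\ell=(R^\top R\mu)^\top e+V^\top R^\top Rg.
\end{gather*}
Given the observation times, $S$ is fixed and the blocks $(V_i,e_i)$ are independent and centered, with $E_N(\|V_i\|_F^2+|e_i|^2)\le w_i$. The leading term is $V^\top e=\sum_i\phi_i$. Here $E_N\phi_i=0$ because $c(t,t)=0$, and $|\phi_i|^2\le v_i$. By the central limit theorem,
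\[
W_n:=n^{-1/2}V^\top e\stackrel{d}{\to}N(0,\Sigma).
\]
Conditions (B1) and (B2) enter only in Step 3.

\medskip\noindent
\emph{Step 1. The matrix $D$.}
Let $f\in L^2(\lambda\df t)$ and let $f_0$ be Lipschitz. By Lemma~\ref{lem},
\[
n^{-1}E|Rf|^2\le C_{f_0}h^2+C\int(f-f_0)^2\lambda\df t.
\]
Lipschitz functions are dense in $L^2(\lambda\df t)$, so
\begin{equation}\label{means}
\|R\mu\|_F^2+|Rg|^2=o_p(n).
\end{equation}
Also $E_N\|SV\|_F^2=\sum_iE_N\|S_iV_i\|_F^2\le\sum_i\|S_i\|^2w_i$, which has mean $o(n)$ by \eqref{ui}. Thus $RX-V=R\mu-SV$ has Frobenius norm $o_p(\sqrt n)$. The law of large numbers gives $V^\top V/n\to A$, and therefore $D/n\to A$ in probability.

\medskip\noindent
\emph{Step 2. The quadratic term.}
The remaining bounds concern one coordinate of $U$ at a time, so we write them for $p=1$. We have $V^\top Qe=\sum_{i,j}\zeta_{ij}$, where $\zeta_{ij}=V_i^\top Q_{ij}e_j$. As the blocks are conditionally independent and centered, $\zeta_{ij}$ and $\zeta_{kl}$ are conditionally uncorrelated unless $\{i,j\}=\{k,l\}$. Hence $\Var_N(V^\top Qe)\le2\sum_{i,j}E_N\zeta_{ij}^2$.

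The diagonal terms satisfy $\zeta_{ii}^2\le\|Q_i\|^2v_i$. For the others, put $\Gamma=E_N(VV^\top)$ and $\Omega=E_N(ee^\top)$. These matrices are block diagonal and positive semidefinite. Their $i$th blocks $\Gamma_i$ and $\Omega_i$ have trace, and hence Frobenius norm, at most $w_i$. Since $Q$ is symmetric,
\[
\sum_{i\ne j}E_N\zeta_{ij}^2
=\sum_{i\ne j}\tr(Q_{ji}\Gamma_iQ_{ij}\Omega_j)
\le\tr(Q\Gamma Q\Omega)
\le\|Q\Gamma\|_F\|Q\Omega\|_F
\le\sum_i\|Q_i\|^2w_i^2.
\]
By \eqref{ui} with $\eta_i=v_i+w_i^2$, we get $E\Var_N(V^\top Qe)=o(n)$. The conditional mean of $V^\top Qe$ is the sum over $a\sim b$ in \eqref{bias}. Chebyshev's inequality now gives
\begin{equation}\label{exp}
n^{-1/2}U=W_n+\delta_n+n^{-1/2}\ell+o_p(1).
\end{equation}

\medskip\noindent
\emph{Step 3. The linear term and the bias.}
Put $\rho_i=|(R^\top R\mu)_i|^2+|(R^\top Rg)_i|^2$. Conditional independence and $\|R\|\le C$ give
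\begin{equation}\label{lin}
E_N\ell^2\le2\sum_iw_i\rho_i,\qquad \sum_i\rho_i\le C(|R\mu|^2+|Rg|^2).
\end{equation}
Now use (B1). By Lemma~\ref{lem}(b), $|R\mu|^2+|Rg|^2=O_p(nh^{2s})=o_p(\sqrt n)$. In particular, $(R\mu)^\top Rg=o_p(\sqrt n)$. Since $\max_iw_i\le(\sum_iw_i^2)^{1/2}=O_p(\sqrt n)$, we also get $E_N\ell^2=o_p(n)$, and so $\ell=o_p(\sqrt n)$. Finally, by Lemma~\ref{lem}(a) and (B2),
\[
\Big|\sum_{a\sim b}Q_{ab}\,c(T_a,T_b)\Big|^2
\le\Big\{\sum_{a,b}(1+z_{ab}^2)Q_{ab}^2\Big\}
\Big\{\sum_{a\sim b}\frac{|c(T_a,T_b)|^2}{1+z_{ab}^2}\Big\}
=O(1/h)\,o_p(nh)=o_p(n).
\]
Thus $\delta_n=o_p(1)$, and \eqref{exp} becomes $n^{-1/2}U=W_n+o_p(1)$. Step 1, (C4) and Slutsky's theorem complete the proof. \qed

\subsection{Proof of Theorem \ref{iff}}

Steps 1 and 2 and the bounds \eqref{lin} remain valid, and $\sum_i\rho_i=o_p(n)$ by \eqref{means}. If $w$ is bounded, this gives $\ell=o_p(\sqrt n)$ at once.

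Suppose instead that $d=0$ and (C7) holds. Then $H_{aa}=1/\#J(a)$, so
\[
0\le S_{ab}=K_{ab}\Big/\sum_kK_{ak}\le H_{aa}K_{ab}/k_0 .
\]
The rows of $S$ sum to one, and its column sums are bounded by \eqref{col}. The functions $\mu$ and $g=EY-\mu^\top\beta_0$ are bounded by (C7). Hence the entries of $R^\top R\mu$ and $R^\top Rg$ are bounded, and $\rho_i\le CM_i\le Cw_i$. For every $L>0$,
\[
\sum_iw_i\rho_i\le L\sum_i\rho_i+C\sum_iw_i^21(w_i>L).
\]
Divide by $n$, and let $n\to\infty$ and then $L\to\infty$. Again $\ell=o_p(\sqrt n)$.

In both cases, \eqref{exp} and Step 1 show that \eqref{clt} is equivalent to
\begin{equation}\label{shift}
W_n+\delta_n\stackrel{d}{\to}N(0,\Sigma).
\end{equation}
Given $N_1,N_2,\ldots$, the $\phi_i$ are independent and centered. By the strong law, almost surely $n^{-1}\sum_iE_N(\phi_i\phi_i^\top)\to\Sigma$ and, for every integer $L$,
\[
n^{-1}\sum_iE_N\{|\phi_i|^21(|\phi_i|>L)\}\to E\{|\phi_1|^21(|\phi_1|>L)\}.
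\]
So Lindeberg's condition holds conditionally, and $E_N\exp(\mathrm iu^\top W_n)\to\exp(-u^\top\Sigma u/2)$ almost surely for each $u\in\mathbb R^p$. As $\delta_n$ depends only on the observation times, bounded convergence gives
\[
E\exp\{\mathrm iu^\top(W_n+\delta_n)\}=\exp(-u^\top\Sigma u/2)\,E\exp(\mathrm iu^\top\delta_n)+o(1).
\]
Therefore \eqref{shift} holds if and only if $E\exp(\mathrm iu^\top\delta_n)\to1$ for all $u$, that is, if and only if $\delta_n\to0$ in probability. \qed

\subsection{Proof of Proposition \ref{prop}}

Here $\mu(t)=g(t)=t^2$, $c\equiv0$, $A=1$ and $w=4$, so the listed conditions hold and Theorem~\ref{iff} applies, with $\delta_n=n^{-1/2}|R\mu|^2$.

For $0\le l\le3$, put $\nu_l=(nh)^{-1}\sum_bK_{1b}z_{1b}^l$. The event $T_1\in[h,1-h]$ has probability tending to one. Given such a $T_1$, the variable $\nu_l$ has mean $\int z^lK(z)\df z+O\{(nh)^{-1}\}$ and variance $O\{(nh)^{-1}\}$, uniformly in $T_1$. Since $nh^3\to\infty$,
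\[
(\nu_0,\nu_1,\nu_2,\nu_3)=(1,0,1/5,0)+o_p(h).
\]
From $T_b^2-T_1^2=2T_1hz_{1b}+h^2z_{1b}^2$, we find that $-(R\mu)_1/h^2$ equals
\[
\frac{2T_1\nu_1/h+\nu_2}{\nu_0}\quad\text{if }d=0,
\qquad
\frac{\nu_2^2-\nu_1\nu_3}{\nu_0\nu_2-\nu_1^2}\quad\text{if }d=1.
\]
Both expressions tend to $1/5$ in probability. By exchangeability, the expected fraction of indices $a$ with $|(R\mu)_a|<h^2/6$ tends to zero. With probability tending to one this fraction is below $1/2$, and then $\delta_n\ge\sqrt n\,h^4/72\ge1/72$. By Theorem~\ref{iff}, \eqref{clt} fails. \qed

\begin{thebibliography}{99}

\bibitem[Cao et al.(2015)]{cao15} Cao, H., Zeng, D., Fine, J. P. (2015). Regression analysis of sparse asynchronous longitudinal data. {\em Journal of the Royal Statistical Society: Series B}, 77, 755--776.

\bibitem[Cattaneo et al.(2018)]{cattaneo18} Cattaneo, M. D., Jansson, M., Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. {\em Econometric Theory}, 34, 277--301.

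\bibitem[Devroye and Wagner(1980)]{devroye80} Devroye, L. P., Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\em The Annals of Statistics}, 8, 231--239.

\bibitem[Donald and Newey(1994)]{donald94} Donald, S. G., Newey, W. K. (1994). Series estimation of semilinear models. {\em Journal of Multivariate Analysis}, 50, 30--40.

\bibitem[Fan and Li(2004)]{fan04} Fan, J., Li, R. (2004). New estimation and model selection procedures for semiparametric modeling in longitudinal data analysis. {\em Journal of the American Statistical Association}, 99, 710--723.

\bibitem[Robinson(1988)]{robinson88} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\em Econometrica}, 56, 931--954.

\bibitem[Speckman(1988)]{speckman88} Speckman, P. (1988). Kernel smoothing in partial linear models. {\em Journal of the Royal Statistical Society: Series B}, 50, 413--436.

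\bibitem[Spiegelman and Sacks(1980)]{spiegelman80} Spiegelman, C., Sacks, J. (1980). Consistent window estimation in nonparametric regression. {\em The Annals of Statistics}, 8, 240--246.

\bibitem[Stone(1977)]{stone77} Stone, C. J. (1977). Consistent nonparametric regression. {\em The Annals of Statistics}, 5, 595--620.

\bibitem[Sun et al.(2023)]{sun23} Sun, Z., Cao, H., Chen, L., Fine, J. P. (2023). Regression analysis of longitudinal data with mixed synchronous and asynchronous longitudinal covariates. {\em arXiv:2305.17715}.

\bibitem[Tsybakov(2009)]{tsybakov09} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}
\end{document}
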